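# Some Concept Classes that Defeat Class-by-class Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg asked whether every PAC learnable concept class can be learned by fitting a discriminant function to each label class in isolation and comparing the two values. We show that isolated training can fail completely, even when the comparison is replaced by a jointly fitted rule.

We construct a concept class of VC dimension at most 12, on a countable domain, with the following property. Let each label class be used to learn any fixed number of real-valued features from any fixed number of examples, with unlimited computation. Let the features be combined by the best semi-algebraic rule of any fixed complexity, chosen with full knowledge of the target and the input distribution. Then there are targets and distributions, with equal class priors, on which the expected error is arbitrarily close to $\frac12$.

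If each learner also sees $r$ examples of the other class, and at least as many of its own, then the worst-case error over classes of VC dimension $d\ge12$ is $\Theta(\min\{1,d/(r+1)\})$. Further examples of a learner's own class do not change this rate.

These lower bounds concern sample sizes that do not grow with the domain. On a finite domain $X$, we show that $O(d\log^2|X|)$ examples always give an advantage of $\Omega(1/\log|X|)$. The construction uses Otto's theorem on finite groupoids without short coset cycles.

**Keywords:** Computational learning theory, Discriminant functions, VC dimension

# 1 Introduction

We prove lower bounds for classifiers assembled from models that were trained on one label class each. We first describe the question and the learning framework. We then construct the concept classes, and finally analyze what can be learned about them.

## 1.1 Background and Motivation

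Goldberg [9] studied a restriction of PAC learning in which the positive examples and the negative examples go to separate learners. Each learner returns a real-valued function, and a test point receives the label whose function is larger. This models generative classification, and the same arrangement is used when classes must be added one at a time [20]. Goldberg gave algorithms for parities, unions of intervals and half-planes, among others. His main open question was how the restriction compares with ordinary PAC learning.

A negative answer might only reflect the crudeness of the last step. Two learners could each extract useful information and yet report it on incompatible scales. There is a standard remedy for that: let each class model supply several numbers, and fit a small classifier to those numbers using data of both classes, as in [17]. So the more basic question is whether separate training always yields *features* from which the label can be recovered.

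There is some reason to expect that it does, since unsorted data yields such features without any labels. Given an unlabeled sample, list one concept for each way of labeling it. For a class of VC dimension $d$, a list whose length depends only on $d$ and $\epsilon$ is likely to contain a concept with error at most $\epsilon$ (compare [4; 6]).

We show that once the data has been split by class, this is no longer possible. For the concept classes constructed here, no rule of bounded algebraic complexity gains a fixed advantage over guessing from separately learned features. This holds even if an oracle chooses the rule.

## 1.2 Formal Definition of the Learning Framework

A concept class is a set $\mathcal C$ of functions $c:X\to\{0,1\}$. All domains $X$ in this paper are finite or countable. A learning problem consists of a target $c\in\mathcal C$ and a distribution $D$ on $X$ under which both labels have positive probability. A class of finite VC dimension is PAC learnable from a number of examples that depends only on that dimension, the accuracy and the confidence [6].

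**Notation.** Let $D_\ell$ be $D$ conditioned on $c(x)=\ell$. Call $D$ *balanced* if each label has probability $\frac12$. Write $[M]=\{1,\dots,M\}$.

**Definition 1** (Goldberg [9]) *In learning via discriminant functions, one algorithm is run twice, on samples from $D_1$ and from $D_0$ respectively. The runs return $f_1,f_0:X\to\mathbb R$. A point $x$ is given label $\ell$ if $f_\ell(x)>f_{1-\ell}(x)$, and ties count as errors.*

Our lower bounds apply to a much more permissive framework.

**Definition 2** *An $(m,r,k)$-scheme is a pair of learners $\mathcal A_0,\mathcal A_1$ with unlimited computation and a common random seed. Learner $\mathcal A_\ell$ receives $m$ examples from $D_\ell$ and $r$ "foreign" examples from $D_{1-\ell}$. All examples are independent and labeled. It returns a feature map $f_\ell:X\to\mathbb R^k$.*

*A rule of complexity $k$ is a function $g:\mathbb R^{2k}\to\{0,1\}$ whose value is determined by the signs $(+,0,-)$ of $k$ real polynomials of degree at most $k$. The error of the scheme on $(c,D)$ is*

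$$\mathbb E\Big[\min_g\ \Pr_{x\sim D}\big(g(f_0(x),f_1(x))\ne c(x)\big)\Big],$$

*where the minimum is over rules of complexity $k$ and the expectation is over the samples and the seed.*

The minimum is inside the expectation, so the rule may depend on $c$, $D$, $f_0$ and $f_1$. For large enough $k$, the rules include linear separators, decision trees of any fixed size and ReLU networks of any fixed size. Some restriction on the rule is necessary, since one real feature can encode $x$ itself. An algorithm for Definition 1 that draws at most $m$ examples gives an $(m,0,1)$-scheme whose error is no larger.

**Observation 1** *Suppose that the learners may also exchange $B$ bits, interactively, during training. Then they can be simulated by an $(m,r,2^Bk)$-scheme with no larger error.*

***Proof.*** For each of the $2^B$ transcripts, a learner outputs the features that it would have returned after that transcript. The rule reads the features belonging to the true transcript. $\square$

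## 1.3 Related Work

Long, Servedio and Simon [13] exhibit a learning problem that can be solved discriminatively but not generatively, in a framework inspired by Goldberg's. Their problem is a prescribed family of distributions, and the classifier compares two estimated probabilities. Here the problem is a concept class that is learnable under every distribution, and the combining rule is fitted with knowledge of both classes.

Ben-David, Eiron and Simon [3] showed that classes of constant VC dimension need not embed into half-spaces of bounded dimension; see also Alon, Moran and Yehudayoff [2]. Those embeddings are fixed before any data is seen. Ours may be learned from the target's own examples, which can make a great difference. For instance, the lines of a finite projective plane need high-dimensional embeddings, but two distinct positive examples identify the target line. We use the same method of counting sign patterns, which goes back to Alon, Frankl and Rödl [1].

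Kane, Livni, Moran and Yehudayoff [12] study two learners who exchange whole examples at unit cost. In that model every class of finite VC dimension can be learned, in the realizable case, by a short protocol.

The main tool in our construction is due to Otto, who built finite groups [15] and groupoids [16] without short cycles of cosets. Our hard distributions are supported on paths in a layered graph. Stemmer and Tsfadia [18] also use a group to construct a layered graph with small VC dimension and many choices for each vertex of a hidden path. Their application is to private learning.

## 1.4 Summary of Results

In Section 2 we construct, for each $r\ge0$, finite concept classes of VC dimension at most $6r+12$.

In Section 3.1 we combine them into a single class on which every $(m,r,k)$-scheme has worst-case error $\frac12$, for all finite $m$ and $k$ (Theorem 1). The case $r=0$ separates Definition 1 from PAC learning. The separation is in terms of sample size, required to be uniform over the class, and uses no computational assumption.

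In Section 3.2 we determine the worst-case error over classes of VC dimension $d\ge12$, up to a constant factor, for all $m\ge r$ and $k\ge1$ (Theorem 2). It is the rate of ordinary PAC learning from $r$ examples.

In Section 3.3 we show that the classes must have large domains. A sample of size $O(d\log^2|X|)$ gives a small advantage even under Definition 1, if computation is unrestricted (Theorem 3).

# 2 A Locally Tree-like Family of Learning Problems

Fix integers $m\ge1$ and $r\ge0$, put $q=m+r$, and fix an even integer $M\ge2q+4$. Let

$$d_0=6r+13,\qquad N=2^{d_0}(d_0+2)M.$$

The idea of the construction is as follows. A learning problem, which we call an *instance*, is a set of $M$ points, half of them positive. It has one point at each *position* $1,\dots,M$. The features of a test point depend only on that point and on one learner's sample. We arrange that every such set of points lies in many instances whose other labels are independent. The features then have too few degrees of freedom to fit the labels.

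The difficulty is to extend these overlapping labelings to concepts of small VC dimension. Two properties make this possible. Distinct instances overlap only in sets that are nearly all of one class, and the pattern of overlaps is locally a tree. We apply Otto's theorem twice, first to build a *block* of instances for each choice of training positions, and then to join the blocks together.

## 2.1 Unfolding a Pattern of Overlaps

A *covering* of a graph $P$ is a graph $\widehat P$ with a homomorphism to $P$ that is bijective on the edges at each node. For a set $\alpha$ of edges of $P$, an *$\alpha$-cell* is the node set of a connected component of $\widehat P$, after deleting the edges that do not lie over $\alpha$.

**Fact 1** (Otto [16], Sections 8.3 and 9) *For every $N\ge3$, every finite simple graph $P$ has a finite covering $\widehat P$, with the same positive number of nodes over each node of $P$, such that:*

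1. *If an $\alpha$-cell meets an $\alpha'$-cell, their intersection is a single $(\alpha\cap\alpha')$-cell.*
2. *If $3\le n\le N$ and $C_1,\dots,C_n$ are cells such that cyclically consecutive ones meet, then some three cyclically consecutive ones have a common node.*

**Comment.** Otto's result is the existence of a finite $N$-acyclic groupoid generated by the edges of $P$. The covering is its Cayley graph, and the cells are its cosets. Item 1 expresses the absence of coset cycles of length 2, and item 2 their absence for lengths 3 to $N$. The number of nodes over a node is constant on each component of $P$. Taking disjoint copies makes these numbers equal.

A *plan* is a finite simple graph $P$ in which each node $u$ has a finite set $V_u$ of *names*, and each edge $uv$ *carries* a subset of $V_u\cap V_v$. Let $\alpha_x$ be the set of edges that carry the name $x$.

To *unfold* the plan, take $\widehat P$ from Fact 1. A *point* is a pair $(x,C)$, where $C$ is an $\alpha_x$-cell lying over nodes that have the name $x$. The nodes of $C$ are said to *hold* this point. Thus a node over $u$ holds exactly one point for each name in $V_u$. The two ends of an edge hold the same point for each name that the edge carries.

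**Lemma 1** *The unfolding of a plan has the following properties.*

1. *Two nodes that hold a nonempty set $Y$ of points are joined by a path whose nodes all hold $Y$ and whose edges all carry the names of $Y$.*
2. *If every two points of $Y$ are held by a common node, then some node holds $Y$.*
3. *Join two points when some node holds both. This graph has no induced cycle of length between 4 and $N$.*

***Proof.*** By item 1 of Fact 1, the nodes holding $Y$ form one cell for the set of edges that carry all the names of $Y$. This proves the first claim.

For the second, the cells of the points of $Y$ meet pairwise. By item 2 of Fact 1 with $n=3$, any three of them have a common node. So replacing two of them by their intersection, which is again a cell, leaves a pairwise meeting family. Repeat until one cell remains.

For the third, apply item 2 of Fact 1 to the cells of the points of a cycle. Three consecutive points are held by one node, which gives a chord. $\square$

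A graph is *chordal* if it has no induced cycle of length at least 4. We use the following standard properties [5; 8].

**Fact 2** *The maximal cliques of a finite chordal graph can be arranged in a tree so that those containing any given vertex form a subtree. Moreover:*

1. *If $W\ne Z$ are maximal cliques and $W'$ follows $W$ on the tree path to $Z$, then every path in the graph from $W$ to $Z$ meets $W\cap W'$.*
2. *For every set $U$ of vertices there is a maximal clique whose removal leaves at most $|U|/2$ members of $U$ in each component.*

## 2.2 Blocks and Instances

A *training pattern* is a triple $\tau=(I,J,\beta)$. Here $I,J\subseteq[M]$ are disjoint sets of size $q$, and $\beta:I\cup J\to\{0,1\}$ has exactly $r$ zeros on $I$ and exactly $r$ ones on $J$. The sets $I$ and $J$ will be the positions seen by $\mathcal A_1$ and $\mathcal A_0$. Put

$$R_\tau=[M]\setminus(I\cup J),\qquad \mathcal S_\tau=\{I\cup\{a\},\ J\cup\{a\}\ :\ a\in R_\tau\}.$$

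**The first plan.** Its node set is $[M]^{\mathcal S_\tau}$, and every node has the name set $[M]$. Two nodes are adjacent if they differ in exactly one coordinate $\sigma\in\mathcal S_\tau$, and their edge carries $\sigma$.

Let $H_\tau$ be its unfolding, and call the nodes of $H_\tau$ *rows*. A row holds one point for each name in $[M]$, and we call that name the position of the point. Besides Lemma 1, we have two properties.

- **(H1)** For each row and each $\sigma\in\mathcal S_\tau$, at least $M$ rows hold its points at the positions $\sigma$. Indeed, the row itself and its $M-1$ neighbors in direction $\sigma$ do so.
- **(H2)** The points common to two distinct rows have their positions inside some $\sigma\in\mathcal S_\tau$. This follows from item 1 of Lemma 1.

**The second plan.** Let $K$ be at least the number of points in every $H_\tau$. The names are the pairs $(t,i)\in[M]\times[K]$, and $t$ is the position of such a name. A *labeling* is a vector in $\{0,1\}^M$ with exactly $M/2$ ones. There are two kinds of node.

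1. There is a node $(\rho,b)$ for each set $\rho$ consisting of one name at every position and each labeling $b$. Its name set is $\rho$.
2. There is a node $(\tau,\iota,B)$ for each training pattern $\tau=(I,J,\beta)$, each position-preserving injection $\iota$ from the points of $H_\tau$ to the names, and each map $B$ assigning to every row of $H_\tau$ a labeling that extends $\beta$. Its name set is the image of $\iota$.

For each row $h$ of $H_\tau$, let $\iota(h)$ be the image of the points held by $h$. Join $(\tau,\iota,B)$ to $(\iota(h),B(h))$ by an edge carrying all of $\iota(h)$. By (H2), distinct rows give distinct neighbors, so the graph is simple.

Unfold this plan, and let $X$ be the set of points. A point inherits the position of its name. A node $w$ over $(\rho,b)$ is an *instance*, with labeling $b_w=b$. A node over $(\tau,\iota,B)$ is a *$\tau$-block*. It holds a copy of the points of $H_\tau$. Its neighbors are instances, one for each row, and each holds the copy of that row.

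Let $G$ be the graph on $X$ in which two points are adjacent if some instance holds both.

**Proposition 1** *The instances have the following properties.*

1. *If distinct instances $w,w'$ both hold a set $Y$, then $b_w$ is constant on the positions of $Y$, with at most $r+1$ exceptions.*
2. *Every clique of $G$ is held by an instance, and $G$ has no induced cycle of length between 4 and $N$.*
3. *Fix $\tau=(I,J,\beta)$ and choose a $\tau$-block uniformly. The labelings of its rows are independent and uniform among those extending $\beta$. A uniform neighbor of this block is uniform among all instances whose labeling extends $\beta$.*

***Proof.*** For item 1, assume that $Y$ is nonempty and take a shortest path from $w$ to $w'$ through nodes holding $Y$. It begins with $w$, a $\tau$-block for some $\tau$, and a different neighbor of that block. By (H2), the positions of $Y$ lie in $I\cup\{a\}$ or $J\cup\{a\}$ for some $a$. Since $b_w$ extends $\beta$, the claim follows.

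For item 2, suppose that two points held by a block are adjacent in $G$. By item 1 of Lemma 1, a neighbor of the block holds both. So on the points of a block, $G$ is exactly the graph that joins two points of $H_\tau$ when they share a row.

By Lemma 1, a clique of $G$ is held by some node. If that node is a block, Lemma 1 applied to $H_\tau$ puts the clique in a row. In either case an instance holds it.

Now let $C$ be an induced cycle of $G$ of length between 4 and $N$. No instance holds $C$, and by Lemma 1 applied to $H_\tau$, no block does. Let $G^+$ be the graph on $C$ that joins two points when any node holds both. It contains the cycle, and by Lemma 1 it is chordal and not complete.

Take adjacent maximal cliques $W,W'$ in a clique tree of $G^+$. Each is held by a node, and these nodes are distinct because $W\cup W'$ is not a clique. The set $W\cap W'$ disconnects $G^+$, so it is nonempty and disconnects the cycle. By Lemma 1 it is held along a path between the two nodes. That path contains an instance, since blocks are adjacent only to instances. Hence $W\cap W'$ is a clique of $G$. But removing a clique cannot disconnect an induced cycle.

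For item 3, the covering has equally many nodes over each node of the plan, so $(\iota,B)$ is uniform. This gives the first assertion. For each fixed row $h$, the pair $(\iota(h),B(h))$ is then uniform among the nodes $(\rho,b)$ with $b$ extending $\beta$. So all these nodes have equally many neighbors of the form $(\tau,\iota,B)$. A covering preserves those numbers, and all $\tau$-blocks have the same degree. The second assertion follows. $\square$

## 2.3 The Concepts

Write $y\preceq z$ if $G$ has a path from $y$ to $z$ along which the positions strictly increase, allowing $y=z$. Such a path has at most $M$ points.

For an instance $w$ and a point $z\in X$, consider the points $y$ held by $w$ with $y\preceq z$. If there are none, put $c_w(z)=0$. Otherwise let $t$ be the largest of their positions, and put

$$c_w(z)=b_w(t).$$

If $w$ holds $z$, then $t$ is the position of $z$. So $c_w$ labels the points of $w$ according to $b_w$. Let $\mathcal C(m,r,M)$ be the class of all the concepts $c_w$.

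**Proposition 2** *On any set of $6r+13$ points, some assignment of labels other than the all-zero assignment is not realized by $\mathcal C(m,r,M)$. In particular, this class has VC dimension at most $6r+12$.*

***Proof.*** Suppose that all nonzero assignments are realized on a set $U$ of size $d_0=6r+13$. Choose one instance for each of them. Let $Y$ consist of $U$, the points of the chosen instances, and the following paths. For each chosen $w$ and each $z\in U$, include an increasing path to $z$ from the highest point $y$ of $w$ with $y\preceq z$, if there is one.

Then $|Y|\le N$, so $G[Y]$ is chordal. From now on we compute $\preceq$ and the chosen concepts using paths inside $Y$. Their values on $U$ do not change.

By Fact 2, take a maximal clique $Z$ of $G[Y]$ such that each component of $Y\setminus Z$ contains at most half of $U$. Put $n=2r+5$, so that $d_0=3n-2$.

We divide the components, together with the individual points of $U\cap Z$, into two groups that each contain at least $n$ points of $U$. If some component has at least $n$ of them, it forms one group. Otherwise, add items to the first group until it has at least $n$, at which stage it has at most $2n-2$.

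This gives a partition $Y\setminus Z=Y_1\cup Y_2$ with no edges between the parts, and disjoint sets $U_i\subseteq U\cap(Y_i\cup Z)$ of size $n$. The points of an instance form a clique, so each chosen instance lies in $Y_1\cup Z$ or in $Y_2\cup Z$.

The points of $Z$ have distinct positions and are linearly ordered by $\preceq$. For $z\in U_2$, let $u(z)$ be the highest point of $Z$ with $u(z)\preceq z$, if there is one. List $U_2$ as $z_1,\dots,z_n$, starting with the points for which $u(z)$ is undefined, and continuing in order of the position of $u(z)$. This list does not depend on any particular instance.

Let $w$ be a chosen instance whose point set $W$ lies in $Y_1\cup Z$, with $W\ne Z$. We claim that the sequence

$$0,\ c_w(z_1),\ \dots,\ c_w(z_n)\tag{1}$$

changes value at most $2r+3$ times.

The set $W$ is a maximal clique, since it uses every position. Let $W'$ follow it on the tree path to $Z$, and put $S=W\cap W'$. Some instance holds $W'$, and it is not $w$. By Proposition 1, $b_w$ is constant on $S$ with at most $r+1$ exceptions. Read in order of position, the labels of $S$ therefore change at most $2r+2$ times.

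Every path from $W$ to a point $z\in U_2$ meets $Z$. If $u(z)$ is undefined, no point of $W$ precedes $z$. Otherwise, the points of $W$ that precede $z$ are exactly those that precede $u(z)$. Suppose that there are some, and let $y(z)$ be the highest.

An increasing path from $y(z)$ to $u(z)$ meets $S$, by Fact 2. It cannot contain a higher point of $W$, so $y(z)\in S$. Along the list $z_1,\dots,z_n$, then, $y(z_i)$ is undefined on an initial segment, and afterwards moves through $S$ in nondecreasing order of position. The claim follows.

At most one instance has point set $Z$. This is by item 1 of Proposition 1, since a labeling has $M/2>r+1$ entries of each value. On the other hand, at least two assignments to $U_2$ make (1) change $2r+4$ or more times. So some nonzero assignment to $U_2$ is realized by no chosen instance lying in $Y_1\cup Z$.

By symmetry, some nonzero assignment to $U_1$ is realized by no chosen instance lying in $Y_2\cup Z$. An assignment to $U$ that extends both is realized by no chosen instance, which is a contradiction. $\square$

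# 3 Learning from the Two Classes Separately

For an instance $w$, let $D^w$ be the uniform distribution on its $M$ points. It is balanced for the target $c_w$.

## 3.1 Features that Cannot Be Combined

We use the following form of Warren's bound ([14], Theorem 6.2.1). If $s\ge v\ge2$, then $s$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(50\Delta s/v)^v$ sign patterns in $\{+,0,-\}^s$.

**Proposition 3** *For each $k\ge1$ there is a constant $\gamma_k$ such that the error of any $(m,r,k)$-scheme on $(c_w,D^w)$, averaged over a uniform instance $w$, is at least*

$$\frac12-\frac{3q^2}{M}-\gamma_k\sqrt{\frac{\ln M}{M}}.$$

***Proof.*** Fix the random seed. Between them, the learners draw $q$ positive and $q$ negative examples. The probability that two of these have the same position is at most $2q^2/M$.

Condition on a particular ordered list of distinct positions for the draws. It determines a training pattern $\tau=(I,J,\beta)$. The list is equally likely under all instances whose labeling extends $\beta$, and impossible under the others. So $w$ is now uniform among those instances. By Proposition 1, we may obtain $w$ by choosing a uniform $\tau$-block and then a uniform row.

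Write $R=R_\tau$, and let $\nu$ be the number of rows of $H_\tau$. In a given block, choose an optimal rule for each row. Record its prediction at every position of $R$. This gives a $\nu\times|R|$ array of bits. We first show that the array belongs to a small set $\Pi$ that does not depend on the block.

The features that $\mathcal A_1$ assigns to position $a$ of row $h$ are determined by the points of $h$ at the positions $I\cup\{a\}$. By (H1), there are at most $\nu/M$ such sets of points for each $a$, and hence at most $\nu$ in all. The same holds for $\mathcal A_0$. Introduce $k$ real variables for each of these sets. This uses at most $2k\nu$ variables, and which entries of the array share them depends only on $H_\tau$.

For each row, introduce another $k\binom{3k}{k}$ variables for the coefficients of its rule. After adding unused variables, the total is

$$v=\nu k\Big(2+\binom{3k}{k}\Big).$$

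Evaluating the polynomials of each row's rule at each position of $R$ gives $k\nu|R|\le vM$ polynomials in these variables, of degree at most $k+1$. The array is determined by their signs together with one function $\{+,0,-\}^k\to\{0,1\}$ for each row. Let $\Pi$ be the set of all arrays obtainable in this way. Warren's bound, with $s=vM$, gives

$$|\Pi|\le2^{3^k\nu}\big(50(k+1)M\big)^v.$$

Hence, for a suitable constant $\gamma_k$,

$$\ln|\Pi|\le\gamma_k^2\,\nu\ln M.\tag{2}$$

Now let the block be random. The true labels of its rows are independent. In each row, the positive positions in $R$ form a uniform subset of size $|R|/2$, because $\beta$ has $q$ ones and $q$ zeros.

For a fixed array $\pi\in\Pi$, let $A_\pi$ be its number of correct entries. Its mean is $\nu|R|/2$. In each row, the number of correct entries is a constant plus twice the number of positions that are both positive and predicted positive. Hoeffding's bound for sampling without replacement [11] gives, for $\lambda>0$,

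$$\mathbb E\exp\big(\lambda(A_\pi-\nu|R|/2)\big)\le\exp(\lambda^2\nu|R|/4).$$

Sum over $\Pi$, apply Jensen's inequality and optimize $\lambda$. We obtain

$$\mathbb E\max_{\pi\in\Pi}A_\pi\le\frac{\nu|R|}{2}+\sqrt{\nu|R|\ln|\Pi|}.$$

By (2), the expected number of correct predictions on $R$ in a random row is at most $|R|/2+\gamma_k\sqrt{M\ln M}$.

Finally, count all $2q$ training points as correct, and count every point as correct when two draws coincide. Since $|R|=M-2q$, the expected accuracy is at most

$$\frac12+\frac qM+\frac{2q^2}{M}+\gamma_k\sqrt{\frac{\ln M}{M}}.\qquad\square$$

**Theorem 1** *For every $r\ge0$ there is a class $\mathcal C_r$ on a countable domain, of VC dimension at most $6r+12$, with the following property. For all $m,k\ge1$, every $(m,r,k)$-scheme and every $\eta>0$, there are a target in $\mathcal C_r$ and a balanced distribution of finite support on which the scheme has error at least $\frac12-\eta$.*

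***Proof.*** Place the classes $\mathcal C(j,r,2(j+r+1)^3)$, for $j\ge1$, on disjoint domains. Extend each concept by zero outside its own domain, and let $\mathcal C_r$ be the union.

A shattered set is entirely positive for some concept, so it lies in one of the finite domains. Concepts from the other domains give it only the all-zero assignment. Proposition 2 therefore bounds the VC dimension.

An $(m,r,k)$-scheme is also a $(j,r,k)$-scheme for every $j\ge m$, since it can ignore surplus examples. For the $j$-th class, the bound of Proposition 3 tends to $\frac12$ as $j\to\infty$. Some instance has error at least the average. $\square$

**Comment.** The class $\mathcal C_0$ is PAC learnable from $O(\epsilon^{-1}\log(1/\epsilon\delta))$ examples [6]. An algorithm for Definition 1 with error parameter $\epsilon$ and failure probability $\delta$ has expected error at most $\epsilon+\delta$. So whenever $\epsilon+\delta<\frac12$, no sample size depending only on $\epsilon$ and $\delta$ suffices to learn $\mathcal C_0$ via discriminant functions. By Observation 1, this remains true if the learners exchange any fixed number of bits during training.

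## 3.2 The Value of Foreign Examples

For a class $\mathcal C$, consider the infimum, over $(m,r,k)$-schemes, of their worst-case error on $\mathcal C$. Let $e(d,m,r,k)$ be the supremum of this quantity over classes of VC dimension at most $d$.

**Theorem 2** *Let $d\ge12$, $k\ge1$, $r\ge0$ and $m\ge\max\{r,1\}$. Then*

$$\frac1{340}\min\Big\{1,\frac d{r+1}\Big\}\ \le\ e(d,m,r,k)\ \le\ \min\Big\{\frac12,\frac{2d}{r+1}\Big\}.$$

*If $r\le(d-12)/6$, then $e(d,m,r,k)=\frac12$.*

***Proof.*** One of the two constant rules has error at most $\frac12$. Together with Theorem 1, this proves the last assertion.

Learner $\mathcal A_1$ has at least $r$ examples of each class, so it can simulate $r$ labeled examples from $\frac12(D_0+D_1)$. The one-inclusion predictor [10] then has expected error at most $d/(r+1)$ under that mixture, and hence at most $2d/(r+1)$ under $D$. The learner returns this predictor as a feature. This proves the upper bound.

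For the lower bound, put

$$r_0=\Big\lfloor\frac{d-12}{6}\Big\rfloor,\qquad p=\min\Big\{1,\frac{r_0+1}{4(r+1)}\Big\}.$$

Choose $M$ so large that the bound of Proposition 3 for $\mathcal C(m,r_0,M)$ is at least $\frac25$. Add two points to its domain, one positive for every concept and one negative for every concept. The VC dimension is still at most $d$.

For a uniform instance $w$, use the distribution that gives weight $p$ to $D^w$ and divides the remaining weight equally between the new points. The expected number of foreign examples that come from $D^w$, counting both learners, is $2rp\le(r_0+1)/2$. With probability at least $\frac12$, there are at most $r_0$ of them.

Which draws come from $D^w$ is independent of $w$. Condition on any such choice with at most $r_0$ foreign draws from $D^w$. The learners then act as an $(m,r_0,k)$-scheme for $(c_w,D^w)$, so their average error under $D^w$ is at least $\frac25$.

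The overall average error is thus at least $\frac12\cdot p\cdot\frac25=p/5$. Since $d\le6r_0+17\le17(r_0+1)$, the lower bound follows. $\square$

## 3.3 Small Domains

The next result shows that Theorem 1 needs domains that are large compared with the sample size. The algorithm is a discrete form of regularized maximum entropy estimation [7].

Let $X$ be finite and put $n=\max\{1,\ln|X|\}$. Consider finite lists $L$ of subsets of $X$, each of the form $c^{-1}(0)$ or $c^{-1}(1)$ with $c\in\mathcal C$. Let $L(x)$ be the number of entries of $L$ that contain $x$. Let $\mu_L$ be the distribution proportional to $e^{-L(x)}$, and put

$$s_L(x)=\ln\big(|X|\,\mu_L(x)\big)-|L|/5.$$

> 1. *Draw a sample of size $m$.*
> 2. *Find a list $L$ that maximizes the sample mean of $s_L$.*
> 3. *Draw $\theta,\zeta$ independently and uniformly from $(0,1)$.*
> 4. *Return $f(x)=1+\zeta$ if $s_L(x)>7n\theta-6n$, and $f(x)=\zeta$ otherwise.*

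Figure 1: A discriminant function for a finite domain

**Theorem 3** *Let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$, on a finite domain $X$. For a suitable $m=O(dn^2)$, the algorithm of Figure 1, used as in Definition 1, has expected error at most $\frac12-\frac1{98n}$ for every target and distribution. No bound on its running time is claimed.*

***Proof.*** The empty list has $s_L=0$, and every list has $s_L\le n-|L|/5$. So a maximizing list exists and has at most $5n$ entries. Since $|X|\mu_L(x)\ge e^{-|L|}$, it satisfies $-6n\le s_L\le n$.

Suppose that $\mu_L(A)\ge\frac12$. Appending $A$ to $L$ increases $s_L(x)$, at every $x\notin A$, by at least

$$\ln\frac{2}{1+e^{-1}}-\frac15>\frac16.$$

Let $c$ be the target, and let $L_0,L_1$ be the lists found in the two runs. We have $\mu_{L_0}(c^{-1}(1))<\frac12$, since otherwise appending $c^{-1}(1)$ would improve $L_0$ on the negative sample. So appending $c^{-1}(0)$ to $L_0$ gains more than $\frac16$ at every positive point. By the choice of $L_1$, the mean of $s_{L_1}-s_{L_0}$ on the positive sample exceeds $\frac16$.

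This difference is a constant plus a signed sum of at most $10n$ concepts. The expected largest deviation between a concept's sample mean and its true mean is $O(\sqrt{d/m})$ [19]. For a suitable $m=O(dn^2)$, it follows that

$$\mathbb E\ \mathbb E_{x\sim D_1}\big[s_{L_1}(x)-s_{L_0}(x)\big]\ge\tfrac17.$$

Given the lists, Steps 3 and 4 ensure that

$$\Pr\big(f_1(x)>f_0(x)\big)=\frac12+\frac{s_{L_1}(x)-s_{L_0}(x)}{14n}.$$

The expected error under $D_1$ is therefore at most $\frac12-\frac1{98n}$. By symmetry the same holds under $D_0$, and hence under $D$. $\square$

# 4 Conclusion and Open Problems

Finite VC dimension does not guarantee that separately trained class models can be combined into a useful classifier. For the classes constructed here, the failure persists with any fixed number of features and an optimally chosen rule of any fixed algebraic complexity. In the worst case, the attainable error is governed by the number of examples that a learner sees from the other class.

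The classes were built for this purpose, and we have given no useful bound on the size of their finite pieces. For Definition 1, Theorem 3 shows that $\log|X|$ must grow at least as a power of the smaller of $m$ and the inverse advantage. It would be interesting to know whether a polynomial is enough. Our results do not address the particular classes that Goldberg asked about, namely monomials and half-spaces.

We have not tried to optimize the constants in $6r+12$. What is the smallest VC dimension for which Theorem 1 holds with $r=0$? And what is the largest constant $a$ such that roughly $ad$ foreign examples can still leave the learners with no advantage?
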